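\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Regime Switching Bandits with Rare Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of bandits whose rewards are driven by a common hidden Markov chain. Let $T$ be the horizon and $\epsilon$ the smallest transition probability. Up to factors $T^{o(1)}$ and factors polynomial in the size, conditioning and mixing parameters of the model, the minimax regret is
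\[
\sqrt T+\min\{\epsilon^{-2},\,T^{2/3}\}.
\]
In particular, the exponent $2/3$ of Zhou, Xiong, Chen and Gao is attainable with only logarithmic dependence on $1/\epsilon$, and it is optimal among such guarantees. Lowering it to $\gamma\in[1/2,2/3)$ costs a factor $\epsilon^{-(2-3\gamma)}$, and this power is sharp. The lower bound holds for well-conditioned, rapidly mixing models of polylogarithmic size, even when the transition matrix is known.
\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $I$ arms and sees only the reward of that arm. In the regime switching model of Zhou et al.\ \cite{Zhou}, all reward distributions depend on one hidden Markov chain, which the agent cannot influence. The agent competes with an oracle who knows the model but not the regime, and who therefore solves a partially observable Markov decision process (POMDP).

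Zhou et al.\ assume an invertible transition matrix with entries at least $\epsilon$, and a mean reward matrix of full row rank. Their SEEU algorithm has regret $O(T^{2/3}\sqrt{\log T})$, while the lower bound they give is the classical $\Omega(\sqrt{IT})$. They suggest that the gap comes from the separate exploration phases of SEEU, and ask whether the upper bound can be improved. Their constant includes a product of two factors of order $\epsilon^{-3}$.

A small $\epsilon$ need not mean that the chain mixes slowly. It may only mean that some regimes, such as market crashes, are rare and brief. In this paper we treat mixing and rarity separately. We find that the dependence on $T$ and the dependence on $\epsilon$ can both be improved, but only along a trade-off, which we determine.

\textbf{Our Contribution.}
In terms of lower bounds, we construct instances that satisfy all the assumptions of \cite{Zhou} and force regret $T^{-o(1)}\min\{\epsilon^{-2},T^{2/3}\}$. They have polylogarithmically many regimes and arms, and their mixing rate and $\ell_1$ condition numbers are bounded by absolute constants. The rare regimes hide a profitable sequence of arms. The agent can find it quickly only by pulling arms that are known to be bad, so a separation of exploration from exploitation is built into the problem.

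In terms of upper bounds, we give an algorithm that matches this rate. With one tuning it has regret $\tilde O(T^{2/3})$, with no power of $1/\epsilon$. With another, it pays about $\epsilon^{-2}$ once and then has $\tilde O(\sqrt T)$ regret, again with no power of $1/\epsilon$. For $\epsilon=T^{-a}$ the optimal exponent is thus $1/2$ up to $a=1/4$, then $2a$, and then $2/3$ from $a=1/3$ on.

In terms of technical analysis, about $\epsilon^{-2}$ samples locate the rare regimes too coarsely for a linear approximation of the model. We use an expansion of arbitrary order $k$ instead. This leaves a subpolynomial factor in the bound, and we show that such a factor is unavoidable.

\textbf{Related Work.}
Xiong et al.\ \cite{Xiong} extend the $T^{2/3}$ bound to controlled chains and ask whether it is tight. Russo et al.\ obtain $\tilde O(\sqrt T)$ regret for average-reward POMDPs with positive transitions, first with a known observation model \cite{RussoA} and then with an unknown one of full rank \cite{RussoB}. Liu et al.\ \cite{Liu} obtain this rate for episodic POMDPs in which a single observation identifies the state distribution. In those models information about the state arrives under every action. Here one arm reveals only one linear functional of the state distribution, and the rank condition holds for the arms jointly. Li and Stoltz \cite{Li} study a related model in which beliefs are formed from exogenous contexts.

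The closest lower bound is that of Chen et al.\ \cite{Chen}, who prove $\Omega(T^{2/3})$ for episodic multi-step revealing POMDPs. We borrow their idea of combining a lock with actions that are informative but unrewarding. Their lock is built from action-dependent transitions, which are unavailable here. Ours is a parity check carried by an uncontrolled chain. Parities were used by Mossel and Roch \cite{Mossel} to show that \emph{singular} hidden Markov models (HMMs) are hard to learn, whereas our chain must be robustly invertible.

Our algorithm uses observable operators \cite{HKZ}, with errors weighted by state probabilities as in \cite{Jin}. It also uses optimism over likelihood sets \cite{Liu}, episodes that end on a reward shortfall \cite{Azar}, and the belief recalibration of \cite{Zhou}. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
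Papers & Model & Upper bound & Lower bound\\
\midrule
\cite{Zhou} & Regime switching MAB & $\poly(1/\epsilon)\,T^{2/3}$ & $\sqrt T$\\
\cite{RussoA,RussoB} & POMDP, full-rank observations & $\poly(1/\epsilon)\sqrt T$ & \\
\cite{Chen} & Episodic POMDP, controlled chain & & $T^{2/3}$\\
This paper & Regime switching MAB & \multicolumn{2}{l}{$\sqrt T+\min\{\epsilon^{-2},T^{2/3}\}$ (both)}\\
\bottomrule
\end{tabular}
\caption{Dependence on $T$ and $\epsilon$, omitting factors $T^{o(1)}$.}
\label{tab}
\end{table}

\section{MAB with Rare Regimes}
\subsection{Problem Formulation}
The hidden chain $\{M_t\}$ has $M$ states, transition matrix $P$ and an arbitrary initial law. In period $t$ the agent pulls an arm $I_t$ and receives a Bernoulli reward $R_t$ with mean $\mu_{M_t,I_t}$. Write $Q(1|m,i)=\mu_{m,i}=1-Q(0|m,i)$ and $Y_t=(I_t,R_t)$, and let $\F_t$ be generated by $Y_1,\dots,Y_t$. Distributions are row vectors.

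One parameter $n\ge2$ bounds everything except the rarity of the regimes. The class $\mathcal M(n,\epsilon)$ consists of the models with $M,I\le n$ that satisfy the following.

\begin{assumption}
$\|xP\|_1\ge\|x\|_1/n$ for all $x\in\mathbb R^M$.
\end{assumption}
\begin{assumption}
$\|x\bm\mu\|_1\ge\|x\|_1/n$ for all $x\in\mathbb R^M$, and every $\mu_{m,i}$ lies in $[1/n,1-1/n]$.
\end{assumption}
\begin{assumption}
Every entry of $P$ is at least $\epsilon>0$. There is a distribution $\nu$ such that every row of $P$ dominates $\nu/n$.
\end{assumption}

Every model allowed in \cite{Zhou} belongs to such a class, and conversely. The stationary law $\omega$ has entries at least $\epsilon$. With $\rho^*$ the optimal long-run average reward, the regret and the minimax regret are
\[
\mathcal R_T=T\rho^*-\sum_{t=1}^TR_t,\qquad
\mathcal R^*(T,n,\epsilon)=\inf_{\text{algorithms}}\ \sup_{\mathcal M(n,\epsilon)}\E[\mathcal R_T].
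\]
Algorithms know $M,I,n,\epsilon$ and $T\ge3$. Put $\Lambda=n\log(T/\epsilon)$. The letters $c,C$ denote positive absolute constants.

\subsection{The Belief MDP}
The belief $b_t$ is the law of $M_t$ given $\F_{t-1}$. Since $P$ is positive, the vanishing discount method gives a continuous convex solution $v$ of the Bellman equation
\begin{equation}\label{bellman}
\rho^*+v(b)=\max_i\ \E[R_t+v(b_{t+1})\mid b_t=b,\ I_t=i],
\end{equation}
and a maximizing policy is optimal \cite{HCA,Zhou}. We need a bound on the span of $v$ that contains no power of $1/\epsilon$.

\begin{proposition}\label{basic}
Let $L=\lceil Cn\log(nT/\epsilon)\rceil$ with $C$ large, and let $D=5nL$. Every model in $\mathcal M(n,\epsilon)$ has the following properties.
\begin{enumerate}
\item[(a)] For every distribution $x$ and $t\ge L$, we have $\|xP^t-\omega\|_1\le\epsilon/T^2$, and hence $xP^t\le2\omega$.
\item[(b)] Generate rewards from the initial law $x$ under any policy. Let $x_t,y_t$ be the filters started from $x,y$ after $t$ updates. If all entries of $y$ are at least $\epsilon/n$ and $t\ge L$, then $\E\|x_t-y_t\|_1\le\epsilon/T^2$.
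\item[(c)] $\max v-\min v\le D$.
\end{enumerate}
\end{proposition}

By (c), the best expected reward over any $t$ periods, from any belief, is within $D$ of $t\rho^*$.

\section{The Hard Instances}\label{hard}
Fix integers $K,N,A\ge2$, a signal strength $\eta\in[0,1/2]$ and a \emph{key} $w\in\{1,\dots,A\}^K$. Only the key will be unknown.

\textbf{Regimes.}
There is an \emph{idle} regime $0$. The other regimes are tuples $(l,j,z,z')$ with a layer $l\in\mathbb Z_N$, a position $j\in\{1,\dots,K\}$ and signs $z,z'\in\{\pm1\}$. Thus $M=4KN+1$, and we require $M\epsilon\le1/200$. Regimes in layer $0$ are \emph{active}. In each period the chain makes one of four moves.
\begin{itemize}
\item \emph{Jump.} From any regime, with probability $M\epsilon$, it moves to a uniformly random regime.
\item \emph{Shift.} From $(l,j,z,z')$, with probability $1/8$, it moves to $(l+1,j,z,z')$.
\item \emph{Advance.} From $(0,j,z,z')$ with $j<K$, with probability $1/8$, it moves to $(0,j+1,z',z'')$, where $z''$ is a fresh uniform sign.
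\item With the remaining probability it moves to $0$.
\end{itemize}
The chain is idle at time $0$. The shifts make $P$ invertible, while ensuring that information which leaves the active layer takes $N$ periods to return.

\textbf{Arms.}
The \emph{signal} $\phi$ of an active regime is $z'$ if $j=1$, is $zz'$ if $1<j<K$, and is $z$ if $j=K$. Along a run of advances that starts with uniform signs, the signals have the following property:
\begin{equation}\label{parity}
\text{the product of all $K$ signals is $1$, and every other nonempty product has mean $0$.}
\end{equation}
There are $A$ \emph{free arms}. Free arm $i$ has mean $(1+\eta\phi)/2$ in an active regime whose position $j$ satisfies $w_j=i$. In all other regimes it has mean $1/2$. There is also one \emph{probe} for each regime, with mean $1/8$ in that regime and $1/16$ elsewhere. Thus $I=A+M$.

\begin{proposition}\label{valid}
These models satisfy Assumptions 1--3 with $64$ in place of $n$. Moreover, $\rho^*\ge1/2+\Delta$, where $\Delta=\epsilon\eta^K8^{1-K}/K$.
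\end{proposition}

\section{The Screening and Optimism Algorithm}
A model $\theta$ consists of $P$, $\bm\mu$ and the initial law. Let $\rho^\theta$ be its optimal average reward. Among the models in $\mathcal M(n,\epsilon)$ with the given $M$ and $I$, fix a subset $\Theta$ that is $1/(nT^3)$-dense in the entrywise maximum norm and has $\log|\Theta|\le\Lambda^C$. Put $\beta=\log(T|\Theta|)$.

\medskip
\noindent\textbf{Algorithm 1} (exploration length $\tau$, shortfall threshold $W$).
\begin{enumerate}
\item Pull uniformly random arms for $\tau$ periods. Record the empirical frequencies of the triples $(Y_t,Y_{t+1},Y_{t+2})$.
\item Let $\Theta_0$ contain those $\theta\in\Theta$ whose stationary triple probabilities, under uniformly random arms, are all within $\Lambda^{C_1}/\sqrt\tau$ of these frequencies. Here $C_1$ is a large absolute constant.
\item For episodes $j=1,2,\dots$:
\begin{enumerate}
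\item Consider the models in $\Theta_0$ whose log-likelihood on the whole history is within $\beta$ of the maximum over $\Theta$. Choose one, $\theta_j$, with the largest $\rho^{\theta}$. If there is none, pull arm 1 until the end.
\item Recompute the belief under $\theta_j$ from the whole history.
\item Follow the optimal policy of $\theta_j$ until the sum of $\rho^{\theta_j}-R_t$ over the episode exceeds $W$.
\end{enumerate}
\end{enumerate}
Ties are broken deterministically. The algorithm enumerates $\Theta$ and solves \eqref{bellman} exactly, so we make no claim of computational efficiency.

\section{Regret Bounds}
We begin with the lower bound.

\begin{theorem}\label{lower}
Let $T$ be sufficiently large and $n\ge(\log T)^3$. If $\epsilon\le T^{-1/4}$, then
\begin{align}
\mathcal R^*(T,n,\epsilon)&\ge T^{-C/\log\log T}\min\{\epsilon^{-2},T^{2/3}\},\label{lb1}\\
\mathcal R^*(T,n,\epsilon)&\ge\sqrt T\exp\bigl(c\sqrt{\log T}\bigr).\label{lb2}
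\end{align}
For every $\epsilon\le c$ we also have $\mathcal R^*(T,n,\epsilon)\ge c\sqrt T$. All three bounds hold even if $P$ is known.
\end{theorem}

\begin{theorem}\label{upper}
For all $T,n,\epsilon$ and every integer $k\ge1$, suitable choices of $\tau$ and $W$ in Algorithm 1 give
\begin{align}
\mathcal R^*(T,n,\epsilon)&\le\Lambda^CT^{2/3},\label{ub1}\\
\mathcal R^*(T,n,\epsilon)&\le\Lambda^{Ck}\sqrt T+\Lambda^C\epsilon^{-2}T^{1/k}.\label{ub2}
\end{align}
\end{theorem}

Letting $k$ be an arbitrarily large constant yields the minimax exponent.

\begin{corollary}\label{phase}
Fix $a>0$ and let $(\log T)^3\le n\le T^{o(1)}$. Then
\[
\lim_{T\to\infty}\frac{\log\mathcal R^*(T,n,T^{-a})}{\log T}=
\begin{cases}1/2,&a\le1/4,\\ 2a,&1/4\le a\le1/3,\\ 2/3,&a\ge1/3.\end{cases}
\]
\end{corollary}

For $p\ge0$, call the pair $(\gamma,p)$ \emph{attainable} if there is a $q$ such that $\mathcal R^*(T,n,\epsilon)\le\Lambda^q\epsilon^{-p}T^\gamma$ for all $T,n,\epsilon$. The next result says how far a guarantee of the form given in \cite{Zhou} can be improved.

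\begin{corollary}\label{trade}
Every attainable pair has $\gamma\ge1/2$ and $3\gamma+p\ge2$. Conversely, $(2/3,0)$ is attainable, and so is every pair with $\gamma\ge1/2$ and $3\gamma+p>2$.
\end{corollary}
\begin{proof}
For necessity, use Corollary~\ref{phase} with $a\downarrow0$ and with $a=1/3$. For sufficiency we may assume $p\le2$. Then $\min\{\epsilon^{-2}T^{1/k},T^{2/3}\}\le\epsilon^{-p}T^{(2-p)/3+1/k}$, and we take $k$ large in Theorem~\ref{upper}.
\end{proof}

\begin{remark}[Fixed models]
As usual for minimax bounds, the hard instances depend on $T$. For fixed $n$ and $\epsilon$, \eqref{ub2} with $k=2$ gives $\tilde O(\sqrt T)$ regret.
\end{remark}

\begin{remark}[The subpolynomial factor]
Take $n=(\log T)^3$ and $\epsilon=T^{-1/4}$, and optimize $k$. Then $\mathcal R^*/\sqrt T$ lies between $\exp(c\sqrt{\log T})$ and $\exp(C\sqrt{\log T\log\log T})$. Thus no bound of the form $\Lambda^C(\sqrt T+\epsilon^{-2})$ holds.
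\end{remark}

\section{Analysis: Proof Sketches for Theorems~\ref{lower} and~\ref{upper}}
Complete proofs are in the appendix. The lower bound rests on one estimate. For a given history and arm $I_t$, let $p^w_t$ be the conditional probability of $R_t=1$ in the model of Section~\ref{hard}. Let $p^0_t$ be the same probability when $\eta=0$. Say that \emph{the key is entered} at $t$ if $(I_{t-K+1},\dots,I_t)=w$.

\begin{proposition}[Concealment of the key]\label{conceal}
For every history, $|p^w_t-p^0_t|\le8M\epsilon\eta$. If none of $I_{t-N+1},\dots,I_t$ is a probe, then $p_t^0=1/2$ and
\[
|p^w_t-1/2|\le4M\epsilon\bigl(\eta^K\one\{\text{the key is entered at }t\}+(3/4)^N\bigr).
\]
\end{proposition}

\noindent\textbf{Proof Sketch for Theorem~\ref{lower}.}
Take $\eta=1/2$ and ignore factors $T^{o(1)}$. The key is worth $\epsilon$ per period, but there are too many keys to try. Each probe costs a constant and yields information of order $\epsilon^2$. The agent therefore loses $\min\{\epsilon T,\epsilon^{-2}\}$, which is largest at $\epsilon=T^{-1/3}$.

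\medskip
\noindent\textbf{Proof Sketch for Theorem~\ref{upper}.}

\emph{Step 1: Screening.} After a change of basis, every surviving model agrees with the truth in regime $m$ up to an error of order $1/(\omega(m)\sqrt\tau)$. The agent cannot make regime $m$ more frequent than $\omega(m)$. The average error is therefore of order $\tau^{-1/2}$ under every policy, which gives \eqref{ub1}.

\emph{Step 2: Expansion.} If $\tau\gg\epsilon^{-2}T^{1/k}$, the error is below $T^{-1/(2k)}$ in every regime. Likelihood ratios over short windows are then polynomials of degree $k$ in the error, up to a remainder of mean about $T^{-1/2}$.

\emph{Step 3: Counting episodes.} The model of a completed episode fits the earlier episodes but fails on its own. In a space of polynomials of dimension $n^{O(k)}$, this can happen only $n^{O(k)}\log T$ times. Each episode costs at most $W+1\approx\sqrt T$.

\section{Conclusion and Open Questions}
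The exponents $1/2$ and $2/3$ are both optimal for regime switching bandits, in different ranges of the smallest transition probability. Two questions remain. Corollary~\ref{trade} does not decide the boundary pairs with $p>0$, such as the rate $\sqrt{T/\epsilon}$ itself. We also do not know whether \eqref{ub2} can be achieved in polynomial time, given an oracle that plans in a known model.

\appendix
\section{Proof of Proposition~\ref{basic}}
Write $P=\one\nu/n+(1-1/n)P'$ with $P'$ stochastic. Each transition contracts $\ell_1$ distances between distributions by the factor $1-1/n$, which gives (a).

For (b) we follow \cite{BK}. By joint convexity and data processing, a transition contracts relative entropy by the same factor. By the chain rule, conditioning on a reward does not increase relative entropy in expectation. This holds whichever of the two operations comes first in an update. Hence $\E\,\mathrm{KL}(x_t\|y_t)\le(1-1/n)^t\log(n/\epsilon)$, and Pinsker's inequality gives (b).

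For (c), let $D_0$ be the span of $v$ and let $g=\max v-v$. Since $g$ is concave and nonnegative, $b\ge\alpha b'$ implies $g(b)\ge\alpha g(b')$ for beliefs $b,b'$. By \eqref{bellman}, in one period the expectation of $g$ falls by at most $1$ under any arm, and rises by at most $1$ under the optimal arm.

Every updated belief dominates $\nu/n$ and has entries at least $\epsilon$. One optimal step from a maximizer of $v$ therefore shows that $g(\nu)\le n$. One step from a minimizer gives an updated belief $y$ with $g(y)\ge D_0-1$.

Run the optimal policy for the initial belief $x=\nu$ for $L$ periods. If rewards are generated from $y$, then $\E_y[D_0-g(y_L)]\le L+1$. The integrand is nonnegative and $y\ge\nu/n$, so $\E_\nu[D_0-g(y_L)]\le n(L+1)$. Also $\E_\nu g(x_L)\le n+L$. Finally, $x_L\ge(1-\|x_L-y_L\|_1/\epsilon)y_L$, which gives
\[
g(y_L)\le g(x_L)+D_0\|x_L-y_L\|_1/\epsilon .
\]
Together with (b), these bounds yield $D_0\le n(L+1)+n+L+D_0/T^2$. Hence $D_0\le5nL$. \qed

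\section{Proof of Theorem~\ref{lower}}
\subsection{Proof of Proposition~\ref{valid}}
All entries of $P$ are at least $\epsilon$, and $P(m,0)\ge1/2$ for all $m$. All means lie in $[1/16,3/4]$. The probe columns of $\bm\mu$ form the matrix $(\Id+\one\one^\top)/16$, whose inverse is $16(\Id-\one\one^\top/(M+1))$. Hence $\|x\bm\mu\|_1\ge\|x\|_1/32$.

Let $P_+$ be the substochastic matrix of shifts and advances on the non-idle regimes. Let $P'$ be $P$ with all jumps redirected to $0$. Write $x=(x_0,x')$, and split $x'$ into layers $x^0,\dots,x^{N-1}$. Layers $1,\dots,N-1$ of $8x'P_+$ are $x^0,\dots,x^{N-2}$. Its layer $0$ is $x^{N-1}$ plus a vector of norm at most $\|x^0\|_1$. Thus $\|x'\|_1\le16\|x'P_+\|_1$. Since $|x_0|\le|(xP')_0|+\|x'\|_1$, we get $\|x\|_1\le32\|xP'\|_1$. Therefore
\[
\|xP\|_1\ge(1/32-2M\epsilon)\|x\|_1\ge\|x\|_1/64 .
\]

To bound $\rho^*$, play in blocks of $K$ periods. Pull $w_1,\dots,w_{K-1}$, and let $\Pi$ be the product of the values $2R_t-1$ observed. In the last period pull $w_K$ if $\Pi=1$, and a fixed different free arm otherwise. Let $\sigma$ and $\sigma'$ be the values of $2R_t-1$ that these two arms would produce.

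Condition on the moves, layers and positions of the chain. The two signs at any non-idle time remain uniform, so a free arm chosen in advance has mean $1/2$. The products $\Pi\sigma$ and $\Pi\sigma'$ have mean zero unless all $K$ regimes of the block are active. If they are all active and a jump occurs between two of them, the run after the last jump has fresh signs, and both means vanish by \eqref{parity}. In the remaining case the block is a complete run of advances. The two means are then $\eta^K$ and $0$, and this case has probability at least $4\epsilon8^{1-K}$.

The expected reward in the last period of the block is therefore
\[
\frac12+\frac14\E[(1+\Pi)\sigma+(1-\Pi)\sigma']\ge\frac12+\epsilon\eta^K8^{1-K}.
\]
The other periods have expected reward $1/2$. \qed

\subsection{Proof of Proposition~\ref{conceal}}
Fix the sequence of arms and rewards. Put $\lambda_r(m)=Q(R_r|m,I_r)/Q(R_r|0,I_r)$. With expectations over the hidden chain alone, define $\ell_t$ and $d_t$ by
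\[
\ell_t=\E\prod_{r<t}\lambda_r(M_r),\qquad
\ell_td_t=\E\Bigl[(\mu_{M_t,I_t}-\mu_{0,I_t})\prod_{r<t}\lambda_r(M_r)\Bigr].
\]
Then $d_t=p^w_t-\mu_{0,I_t}$, and
\begin{equation}\label{rec}
\ell_{t+1}=\ell_t\bigl(1+(2R_t-1)d_t/Q(R_t|0,I_t)\bigr).
\end{equation}
If $M_t\ne0$, there is a last jump, at some time $s\le t$, followed only by shifts and advances. Jumps are independent of the past, so
\begin{equation}\label{last}
\ell_td_t=M\epsilon\sum_{s=1}^t\ell_sh_{s,t},\qquad
h_{s,t}=\frac1M\sum_{m_s,\dots,m_t\ne0}(\mu_{m_t,I_t}-\mu_{0,I_t})\prod_{r=s}^{t-1}\lambda_r(m_r)P_+(m_r,m_{r+1}).
\end{equation}
The quantities $\ell_t$, $\ell_td_t$ and $h_{s,t}$ are polynomials in $\eta$. We now let $\eta$ be complex with $|\eta|\le1$. We still have $|\lambda_r|\le2$, and the rows of $P_+$ sum to at most $1/4$. Hence $|h_{s,t}|\le2^{-(t-s)}$.

We claim that $\ell_t\ne0$ and $|d_t|\le4M\epsilon$. Suppose this holds before time $t$. Since $Q(R_r|0,I_r)\ge1/16$, equation \eqref{rec} gives $|\ell_{r+1}|\ge(1-64M\epsilon)|\ell_r|\ge\frac23|\ell_r|$ for $r<t$. Then \eqref{last} gives $|d_t|\le M\epsilon\sum_{i\ge0}(3/4)^i=4M\epsilon$, proving the claim.

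So $d_t$ is analytic in $\eta$ and bounded by $4M\epsilon$ on the unit disc. The Schwarz lemma gives $|d_t(\eta)-d_t(0)|\le8M\epsilon|\eta|$, which is the first assertion.

Now suppose that the last $N$ arms are free, and let $t-s<N$. A path contributes to $h_{s,t}$ only if it ends in an active regime. It is too short to leave layer $0$ and return. It therefore consists of shifts into layer $0$, along which $\lambda_r=1$, followed by advances.

Fix the initial layer and position, expand the product, and average over the signs. Each term contains the signal at time $t$. By \eqref{parity}, only the term containing all $K$ signals survives, and it is present only if the key is entered at $t$. Thus $h_{s,t}$ is a constant multiple of $\eta^K$, and it vanishes unless the key is entered. The bound at $\eta=1$ gives $|h_{s,t}|\le2^{-(t-s)}\eta^K$. In \eqref{last}, these terms contribute at most $4M\epsilon\eta^K$ to $|d_t|$. The terms with $t-s\ge N$ contribute at most $4M\epsilon(3/4)^N$. \qed

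\subsection{Completing the Proof}
\begin{lemma}\label{general}
Let $N=\lceil4\log T\rceil$, $\chi=2\cdot8^{-K}/(KM)$ and $c_0=10^{-6}$. Suppose that
\begin{equation}\label{cond}
MN\epsilon\le c_0\chi,\qquad A^K\ge\max\{8/\chi,\ \eta^{K-2}/\epsilon\},\qquad \epsilon^3\eta^{K+2}T\ge1 .
\end{equation}
Then for every algorithm there is a key $w$ with
\[
\E_w[\mathcal R_T]\ge\frac{3c_0\chi^3}{M^2N}\,(\epsilon\eta)^{-2}-2-D,
\]
where $D$ is the span bound of Proposition~\ref{basic} for these instances.
\end{lemma}
\begin{proof}
Put $u=4M\epsilon\eta^K$, so that $\Delta=\chi u$. Let
\[
T'=\bigl\lfloor c_0\chi^2/(M^3N\epsilon^3\eta^{K+2})\bigr\rfloor\le T .
\]
In the first $T'$ periods, let $n_{\rm p}$ be the number of probes and $n_w$ the number of times that $w$ is entered.

\emph{Step 1: Bounding the reward.} A probe has mean at most $1/8$, and it lies among the last $N$ arms in at most $N$ periods. We have $8M\epsilon\eta N\le1/8$ and $(3/4)^N\le1/T$. Propositions~\ref{valid} and~\ref{conceal} therefore give
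\begin{equation}\label{reward}
\E_w[\mathcal R_{T'}]\ge\Delta T'+\tfrac14\E_wn_{\rm p}-u\,\E_wn_w-1 .
\end{equation}

\emph{Step 2: Bounding the information.} Let $\bar n=\lceil4uT'\rceil$. Truncate the algorithm: when it is about to make probe number $\bar n+1$, it switches permanently to a fixed free arm. Let $\Prob'_w$ be the law of the first $T'$ periods under the truncated algorithm, and let $\Prob'_0$ be the law when $\eta=0$.

Since $\sum_wn_w\le T'$, some key satisfies $\E'_0n_w\le T'/A^K$. Fix this key. For $p,q\in[1/16,3/4]$, the Bernoulli relative entropy is at most $18(p-q)^2$. The chain rule and Proposition~\ref{conceal} give
\begin{align*}
\mathrm{KL}(\Prob'_0\|\Prob'_w)
&\le18\bigl[(8M\epsilon\eta)^2N\bar n+2u^2T'/A^K+32M^2\epsilon^2/T\bigr]\\
&\le18\bigl[1024c_0\chi^2+32c_0\chi^2+96M^2N\epsilon^2\bigr]\le\chi^2/32,
\end{align*}
where we used \eqref{cond}. By Pinsker's inequality, the total variation distance is at most $\chi/8$. Hence $\E'_wn_w\le T'/A^K+\chi T'/8\le\chi T'/4$.

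\emph{Step 3: Summing up.} The original and truncated algorithms agree unless $n_{\rm p}>\bar n$. Thus
\[
u\,\E_wn_w\le\Delta T'/4+uT'\,\Prob_w(n_{\rm p}>\bar n)\le\Delta T'/4+\tfrac14\E_wn_{\rm p}.
\]
By \eqref{reward}, $\E_w[\mathcal R_{T'}]\ge\frac34\Delta T'-1$. The expected regret of the remaining $T-T'$ periods is at least $-D$. Substituting $T'$ proves the lemma.
\end{proof}

We apply the lemma twice, with $A=\lceil\log T\rceil$. Both times $M,I=O(\log^2T)$ and $D$ is polylogarithmic in $T$. We may build the instances with any $\epsilon'\ge\epsilon$ in place of $\epsilon$, because $\mathcal M(n,\epsilon')\subseteq\mathcal M(n,\epsilon)$.

For \eqref{lb1}, take
\[
\eta=1/2,\qquad K=\lceil\log T/\log\log T\rceil,\qquad \epsilon'=\max\{\epsilon,(2^{K+2}/T)^{1/3}\}.
\]
For large $T$ we have $A^K\ge T$, $\chi\ge T^{-C/\log\log T}$ and $T^{-1/3}\le\epsilon'\le T^{-1/4}$. So \eqref{cond} holds, and the lemma gives \eqref{lb1}.

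For \eqref{lb2}, take $\epsilon'=T^{-1/4}$ and $\eta=2^{-10K}$, where $K$ is the largest integer with $2^{10K(K+2)}\le T^{1/4}$. Then $K$ has order $\sqrt{\log T}$. By maximality,
\[
\eta^{K-2}/\epsilon'\le2^{10(K+1)(K+3)-10K(K-2)}=2^{60K+30}\le A^K
\]
for large $T$. The other conditions in \eqref{cond} are immediate. The lemma gives regret at least $\sqrt T\,2^{20K-9K}/(\log T)^C$, which proves \eqref{lb2}.

For the last claim, take $K=N=A=2$. Replace the two free arms by arms with regime-independent means $1/2\pm1/(4\sqrt T)$, in unknown order. The assumptions still hold, since only the probes were used to verify the rank condition. The probes pay less than both arms and carry no information about their order. The classical two-point argument \cite[Chapter 15]{LS} gives regret $c\sqrt T$. \qed

\section{Proof of Theorem~\ref{upper}}
We write $\poly$ for a quantity bounded by $\Lambda^C$, where $C$ may change from line to line but does not depend on $\tau$, $W$ or $k$. We may assume that $T$ exceeds a large fixed power of $\Lambda$ and that $k\le\log T$, since otherwise the bounds are trivial.

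We may also assume that the true model lies in $\Theta$. Indeed, under any policy, a model and its nearest point in $\Theta$ can be coupled to agree for $T$ periods except with probability $3/T^2$. Their expected total rewards then differ by at most $1$. By Proposition~\ref{basic}(c), their values of $T\rho^*$ differ by at most $2D+1$.

Let $p_t$ and $p^\theta_t$ be the probabilities of $R_t=1$, given the history and $I_t$, under the true model and under $\theta$. Put $e^\theta_t=|p^\theta_t-p_t|$.

Consider an episode that uses $\theta$, and let $v$ and $b_t$ be the bias function and belief of $\theta$. Let $b^1,b^0$ be the two possible values of $b_{t+1}$. Equation \eqref{bellman} gives
\[
\rho^\theta-R_t+v(b_t)-v(b_{t+1})=c_t(p^\theta_t-R_t),\qquad c_t=1+v(b^1)-v(b^0).
\]
Here $c_t$ is predictable and $|c_t|\le2D$. Summing over the episode,
\begin{equation}\label{deficit}
\sum_t(\rho^\theta-R_t)\le D+2D\sum_te^\theta_t+\sum_tc_t(p_t-R_t).
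\end{equation}

\subsection{Screening}
Split the exploration periods into residue classes modulo $L+3$. Proposition~\ref{basic}(a) and the Azuma--Hoeffding inequality show that, for large $C_1$, the true model lies in $\Theta_0$ with probability at least $1-1/T$. On this event $\Theta_0\subseteq\Theta'$. Here $\Theta'$ is the deterministic set of models in $\Theta$ whose triple probabilities are within $2\Lambda^{C_1}/\sqrt\tau$ of the true ones.

For $y=(i,r)$, let $B_y=P\,\diag(Q(r|\cdot,i))$. Hats denote the corresponding objects for $\theta$. Because the chain is uncontrolled,
\begin{equation}\label{sumB}
B_{(i,0)}+B_{(i,1)}=P\quad\text{for every arm }i .
\end{equation}

\begin{lemma}\label{similar}
For every $\theta\in\Theta'$ there is an $M\times M$ matrix $S$, with $S\one=\one$ and entries bounded by $\poly$, such that
\[
|(S\hat B_y-B_yS)(m,m')|\le\frac{\poly}{\omega(m)\sqrt\tau}\quad\text{for all }y,m,m' .
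\]
If $\tau\ge\Lambda^C\epsilon^{-2}$ with $C$ large, then $S$ has an inverse with entries bounded by $\poly$.
\end{lemma}
\begin{proof}
Let $F(m,(i,r))=Q(r|m,i)/I$ and $O=PF$. By Assumptions 1 and 2, the stochastic matrices $F,O,\hat O$ have right inverses $F^+,O^+,\hat O^+$ with entries bounded by $\poly$. Adding the vector $\one-\hat O^+\one$ to one column of $\hat O^+$ preserves these properties and ensures $\hat O^+\one=\one$. Put $S=O\hat O^+$.

The matrix $\Sigma=F^\top\diag(\omega)O$ lists the stationary pair probabilities. The matrix $\Sigma_y=F^\top\diag(\omega)B_yO$ lists $I$ times the probabilities of the triples with middle element $y$. Both are within $\poly/\sqrt\tau$ of their counterparts for $\theta$. We have
\begin{align*}
\Sigma\hat O^+\hat B_y-\Sigma_y\hat O^+&=F^\top\diag(\omega)(S\hat B_y-B_yS),\\
\Sigma(\hat O^+\hat O-\Id)&=F^\top\diag(\omega)(S\hat O-O).
\end{align*}
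The left sides vanish when $\Sigma,\Sigma_y$ are replaced by $\hat\Sigma,\hat\Sigma_y$, so their entries are bounded by $\poly/\sqrt\tau$. Multiply on the left by $(F^+)^\top$. The first identity gives the stated bound. The second shows that $S\hat OO^+-\Id$ has entries bounded by $\poly/(\epsilon\sqrt\tau)$, which gives the claim about the inverse.
\end{proof}

For $\tau<s\le t$, let $a_s$ be the true law of $M_{s-1}$ given $\F_{s-1}$, and let $B_{s:t}=B_{Y_s}\cdots B_{Y_{t-1}}$. For $\theta\in\Theta'$ define
\[
Z_{s,t}=\frac{a_sS\hat B_{s:t}\one}{a_sB_{s:t}\one}.
\]
Given $\F_{s-1}$, the arms are determined by the rewards, and the denominator is the probability of the reward string. The conditional expectation of a fraction with this denominator is therefore the sum of its numerator over all reward strings.

Let $q_t$ and $q_t^\theta$ be the predictive probabilities of the observed reward $R_t$, and let $x_t=q^\theta_t/q_t-1$. Then $e^\theta_t\le|x_t|\le ne^\theta_t$. Define the residual $\xi_{s,t}$ by
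\begin{equation}\label{incr}
Z_{s,t+1}-Z_{s,t}=Z_{s,t}x_t+\xi_{s,t},\qquad\text{so that}\qquad
\xi_{s,t}=\frac{a_sS(\hat B_{s:t+1}\one-q^\theta_t\hat B_{s:t}\one)}{a_sB_{s:t+1}\one}.
\end{equation}
Expand $a_sS$ in point masses; the coefficients are bounded by $\poly$. For the point mass at $m$, the absolute value of the numerator sums to twice the expected difference between two predictions, where rewards are generated by $\theta$ from $M_{s-1}=m$. One prediction comes from the filter started at $m$. The other comes from the filter started at the posterior of $\theta$, whose entries are at least $\epsilon/n$. Proposition~\ref{basic}(b) gives
\begin{equation}\label{xi}
\E[\,|\xi_{s,t}|\mid\F_{s-1}]\le\poly/T^2\qquad\text{for }t\ge s+L .
\end{equation}
Since the chain is uncontrolled, Proposition~\ref{basic}(a) also gives
\begin{equation}\label{mix}
\E[a_s\mid\F_{s-L-1}]=a_{s-L}P^L\le2\omega .
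\end{equation}

\subsection{Proof of \eqref{ub1}}
Take $\tau=\lceil T^{2/3}\rceil$ and $W=\infty$, so that there is a single episode. Condition on $\F_\tau$, on the event that the true model lies in $\Theta_0$ and passes the likelihood test. This event has probability at least $1-2/T$, by Markov's inequality for the likelihood ratios and a union bound. The chosen model $\theta$ then lies in $\Theta'$ and has $\rho^\theta\ge\rho^*$.

We use the telescoping identity
\[
S\hat B_{s:t}-B_{s:t}S=\sum_{r=s}^{t-1}B_{s:r}(S\hat B_{Y_r}-B_{Y_r}S)\hat B_{r+1:t}.
\]
Let $\bar G$ be the matrix of entrywise bounds from Lemma~\ref{similar}. Summing over rewards from the last period backwards and using \eqref{sumB}, we get
\[
\E[\,|Z_{s,t}-1|\mid\F_{s-1}]\le2\sum_{r=s}^{t-1}a_sP^{r-s}\bar G\one .
\]
Now $\omega\bar G\one\le\poly/\sqrt\tau$. By \eqref{mix}, it follows that $\E|Z_{s,t}-1|\le(t-s)\,\poly/\sqrt\tau$ whenever $s>\tau+L$. Since $e_t^\theta\le\min\{1,|x_t|\}$, equation \eqref{incr} gives
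\[
e^\theta_t\le|Z_{s,t}x_t|+|1-Z_{s,t}|\le2|Z_{s,t}-1|+|Z_{s,t+1}-1|+|\xi_{s,t}| .
\]
Taking $s=t-L$ and using \eqref{xi}, we obtain $\E e^\theta_t\le\poly/\sqrt\tau$ for $t>\tau+2L$. By \eqref{deficit}, the expected regret is at most $\tau+\poly\cdot T/\sqrt\tau$. \qed

\subsection{Proof of \eqref{ub2}}
Let $H=(k+1)L$ and $\tau=\lceil\Lambda^{C_2}(\sqrt T+\epsilon^{-2}T^{1/k})\rceil$, where $C_2$ is a large absolute constant. We may assume $\tau<T$. The threshold $W$ is fixed in Step 4.

\emph{Step 1: Expanding the likelihood ratios.}
By Lemma~\ref{similar}, every $\theta\in\Theta'$ satisfies $S\hat B_yS^{-1}=B_y+E_y$, where
\[
|E_y(m,m')|\le\bar E(m,m'):=\delta/\omega(m),\qquad\delta=\poly/\sqrt\tau .
\]
Put $\zeta=2HM\delta/\epsilon$. For large $C_2$ we have $\delta\le T^{-1/4}$ and $4\zeta\le T^{-1/(2k)}$. Since $S\one=\one$, the numerator of $Z_{s,t}$ equals $a_s\prod_{r=s}^{t-1}(B_{Y_r}+E_{Y_r})\one$. Define nonnegative numbers $U^{(i)}_{s,t}$, which do not depend on $\theta$, by
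\[
\sum_{i\ge0}U^{(i)}_{s,t}z^i=\frac{a_s\prod_{r=s}^{t-1}(B_{Y_r}+z\bar E)\one}{a_sB_{s:t}\one}.
\]
Then $Z_{s,t}$ is a polynomial in the variables $E_y(m,m')/\bar E(m,m')\in[-1,1]$, with constant term $1$. Its coefficients are nonnegative and do not depend on $\theta$. Those of degree $i$ sum to $U^{(i)}_{s,t}$.

By \eqref{sumB}, the conditional expectation of the displayed series given $\F_{s-1}$ is $a_s(P+2z\bar E)^{t-s}\one$. We have $\bar E\one\le(M\delta/\epsilon)\one$ and $\omega\bar E\one=M^2\delta$. Together with \eqref{mix}, this gives, for $t-s\le H$ and $i\ge1$,
\begin{equation}\label{U}
\E[U^{(i)}_{s,t}\mid\F_{s-1}]\le\zeta^i,\qquad
\E[U^{(i)}_{s,t}\mid\F_{s-L-1}]\le4HM^2\delta\,\zeta^{i-1}.
\end{equation}

For $\tau<s\le T+1-H$, set
\[
U_s=\sum_{t=s}^{s+H}\sum_{i\ge1}U^{(i)}_{s,t},\qquad U_s^{>k}=\sum_{t=s}^{s+H}\sum_{i>k}U^{(i)}_{s,t}.
\]
Call $s$ \emph{regular} if $U_s\le T^{1/4}$. Call it \emph{calm} if $\sum_{i\ge1}U^{(i)}_{s,s+L}\le1/2$. For regular $s$ define
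\[
V_s(\theta)=\sum_{t=s+L}^{s+H-1}|Z_{s,t+1}-Z_{s,t}|,\qquad X_s(\theta)=\sum_{t=s+L}^{s+H-1}|\xi_{s,t}| .
\]
Let $\tilde V_s(\theta)$ be $V_s(\theta)$ with every $Z$ truncated at degree $k$. Then $|V_s-\tilde V_s|\le2U_s^{>k}$. Also $|Z_{s,t}|\le1+U_s$, so $X_s\le\poly\cdot T^{1/4}$. For irregular $s$, set $V_s=\tilde V_s=X_s=0$.

\emph{Step 2: The success event.}
With probability $1-O(1/T)$, screening succeeds and all of the following hold.
\begin{enumerate}
\item[(i)] At most $\poly\sqrt T$ values of $s$ are irregular, and $\sum_{s\text{ regular}}(1+U_s)^2\le\poly\cdot T$.
\item[(ii)] $\sum_{s\text{ regular}}U_s^{>k}\le\poly\sqrt T$, and $\sum_sX_s(\theta)\le\poly\sqrt T$ for every $\theta\in\Theta'$.
\item[(iii)] At most $\poly\sqrt T$ periods $t\in(\tau+H,T+1-H]$ have no calm point among $t-L,t-2L,\dots,t-kL$.
\item[(iv)] The true model always passes the likelihood test. Any $\theta$ that passes it at time $t$ has $\sum_{r<t}(e^\theta_r)^2\le3\beta$.
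\item[(v)] The last sum in \eqref{deficit} is at most $\poly\sqrt T$ in every episode.
\end{enumerate}

For (i)--(iii) we use the following fact. Suppose that at most $T$ variables $\Gamma_s\in[0,u]$ are $\F_{s+H}$-measurable and satisfy $\E[\Gamma_s|\F_{s-H}]\le m$. Then, with probability at least $1-\alpha$,
\[
\sum_s\Gamma_s\le2Tm+2Hu\log(2H/\alpha).
\]
To see this, apply $\E[e^{\Gamma_s/u}|\F_{s-H}]\le e^{2m/u}$ and Markov's inequality in each residue class modulo $2H$. We take $\alpha=1/(T|\Theta|)$.

The second bound in \eqref{U} gives $\sum_s\min\{U_s,T^{1/4}\}\le\poly\cdot T^{3/4}$, and both parts of (i) follow. For (ii), the summands are at most $\poly\cdot T^{1/4}$. Their conditional means are at most $\poly/\sqrt T$, by the first bound in \eqref{U} and by \eqref{xi}.

For (iii), calmness of $s$ is $\F_{s+L-1}$-measurable. By \eqref{U} and Markov's inequality, it fails with probability at most $4\zeta$ given $\F_{s-1}$. Hence $k$ successive failures have conditional probability at most $(4\zeta)^k\le T^{-1/2}$.

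For (iv), apply Ville's inequality at level $e^\beta$, with a union bound over $\Theta$, to the nonnegative supermartingales
\[
\prod_{r<t}\frac{q^\theta_r}{q_r}\qquad\text{and}\qquad\prod_{r<t}\sqrt{\frac{q^\theta_r}{q_r}}\,\exp\bigl((e^\theta_r)^2/2\bigr).
\]
Finally, (v) follows from the Azuma--Hoeffding inequality and a union bound over intervals.

From now on we work on the success event. Let $t_j$ be the first period of episode $j$.

\emph{Step 3: The chosen model fits the past.}
Sum \eqref{incr} over regular $s\le t_j-H$. The Cauchy--Schwarz inequality gives
\[
\sum_{s\le t_j-H}V_s(\theta_j)\le nH\Bigl(\sum_{s\text{ regular}}(1+U_s)^2\Bigr)^{1/2}\Bigl(\sum_{t<t_j}(e^{\theta_j}_t)^2\Bigr)^{1/2}+\sum_sX_s(\theta_j).
\]
By (i), (ii) and (iv), there is a deterministic $G=\poly\sqrt T\ge1$ such that
\begin{equation}\label{past}
\sum_{s\le t_j-H}\tilde V_s(\theta_j)\le G\quad\text{for all }j .
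\end{equation}

\emph{Step 4: The chosen model fails on a completed episode.}
Let episode $j$ be completed. Put $\theta=\theta_j$ and $\mathcal S_j=\{t_j,\dots,t_{j+1}-H\}$. Consider $t\in[t_j+H,t_{j+1}-H]$, and suppose that some $s\in\{t-L,\dots,t-kL\}$ is both calm and regular. Then $s\in\mathcal S_j$, and we claim that
\[
e_t^\theta\le4\bigl(V_s(\theta)+X_s(\theta)\bigr).
\]
If $Z_{s,t}\ge1/4$, this follows from \eqref{incr}. Otherwise, calmness gives $Z_{s,s+L}\ge1/2$, so $V_s(\theta)\ge1/4$, and the claim holds because $e_t^\theta\le1$.

Each $s$ serves at most $k$ values of $t$. By (i) and (iii), all but $\poly\sqrt T$ periods of the episode are covered. Using (ii), (v) and \eqref{deficit}, we obtain
\[
W<8kD\sum_{s\in\mathcal S_j}\tilde V_s(\theta_j)+\poly\sqrt T .
\]
None of the bounds so far depends on $W$. We can therefore choose $W=\Lambda^{C_3}\sqrt T$, with $C_3$ a large absolute constant, so that every completed episode satisfies
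\begin{equation}\label{present}
\sum_{s\in\mathcal S_j}\tilde V_s(\theta_j)\ge G .
\end{equation}

\emph{Step 5: Bounding the number of episodes.}
Let $\psi_j\in[-1,1]^d$ list the monomials of degrees $1,\dots,k$ in the variables of Step 1, evaluated at $\theta_j$. Here $d\le(2IM^2+1)^k$. The truncation of $Z_{s,t}$ at $\theta_j$ is $1+\langle\varphi_{s,t},\psi_j\rangle$, where $\varphi_{s,t}$ does not depend on $j$ and $\sum_{t=s}^{s+H}\|\varphi_{s,t}\|_1\le U_s$. For each completed episode define
\[
f_j=\sum_{s\in\mathcal S_j\text{ regular}}\ \sum_{t=s+L}^{s+H-1}\pm(\varphi_{s,t+1}-\varphi_{s,t}),
\]
with signs chosen so that every term has a nonnegative inner product with $\psi_j$. By \eqref{past} and \eqref{present},
\[
\langle f_j,\psi_j\rangle\ge G,\qquad\sum_{i<j}|\langle f_i,\psi_j\rangle|\le G,\qquad\|f_j\|_2\le2T^{5/4}.
\]

We finish with the determinant argument for linear bandits \cite{APS}. Let $\Omega_j=(G^2/d)\Id+\sum_{i<j}f_if_i^\top$. Then $\psi_j^\top\Omega_j\psi_j\le2G^2$, so the Cauchy--Schwarz inequality gives $f_j^\top\Omega_j^{-1}f_j\ge1/2$. Hence $\det\Omega_{j+1}\ge\frac32\det\Omega_j$. If $J\le T$ episodes are completed, bounding the determinant by the trace gives
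\[
(3/2)^J\le(1+4T^{7/2})^d,\qquad\text{so}\qquad J\le Cd\log T .
\]

By (iv), $\rho^{\theta_j}\ge\rho^*$, so each episode has regret at most $W+1$. On the success event, the total regret is at most
\[
\tau+(J+1)(W+1)\le\Lambda^{Ck}\sqrt T+\Lambda^C\epsilon^{-2}T^{1/k}.
\]
The complementary event contributes $O(1)$ to the expectation. \qed

\end{document}
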